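\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\underline{Proof of #1:}}\par\nopagebreak\smallskip}

\title{A Short Proof of the Characterization of Robust Controlled Invariants for Monotone Systems with Lower-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

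\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Saoud and Arcak on robust controlled invariants of discrete-time monotone systems with lower-closed state constraints. Its five parts are obtained from one comparison of successor states. The parts concerning extremal inputs require every disturbance to lie below a maximal one, or every control to lie above a minimal one, as the original proof tacitly assumes. We establish this property for closed, suitably bounded sets under a class of orders that includes all closed cone orders of $\R^p$, and we show that it cannot be dispensed with. Then, we shorten the proof of the same authors' theorem on the persistence of open-loop feasibility, for continuous dynamics and compact disturbance sets. Finally, two examples explain the role of the hypotheses.
\end{abstract}

\section{Introduction}

A robust controlled invariant is a set of admissible states inside which feedback can hold a system forever, whatever the disturbances do~\cite{BM}. Such sets certify safety, for instance in traffic networks~\cite{SB}, vehicle platoons~\cite{SIG} and automated driving~\cite{SKZA}.

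These sets have a simple structure when the dynamics are monotone~\cite{AS} and the state constraint is lower closed. The structure is described by the main theorem of Saoud and Arcak~\cite[Theorem~5]{SA}.\footnote{Results of~\cite{SA} are numbered as in the arXiv version.} Invariance survives taking lower closures, so the maximal invariant is lower closed. If the system is also monotone in its inputs, and the input sets are suitably bounded, then only minimal controls and maximal disturbances matter.

In this paper, we derive the whole theorem from one comparison of successor states. Two observations make this possible. First, an input in which no monotonicity is assumed can be ordered by equality, so the four classes of systems in~\cite{SA} become one. Second, input sets should be compared through their order closures rather than by inclusion. A disturbance set and its maximal elements then play symmetric roles, as do a control set and its minimal elements. The two inclusions in each asserted equality are therefore instances of one statement.

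One hypothesis has to be made explicit. In~\cite{SA} the partial orders are not tied to the topology, and the proof takes for granted that each point of a closed set that is bounded above lies below a maximal point. For arbitrary orders this is false, and so are the reductions to extremal inputs. We prove the property for \emph{regular} orders, which include the componentwise order, all closed cone orders of $\R^p$ and all finite orders. For any other order, we prove the reductions whenever the property holds, and give a counterexample whenever it fails.

We also reprove the other theorem of that paper~\cite[Theorem~11]{SA}. For continuous state monotone dynamics and a compact disturbance set, it says that feasibility with a margin passes to nearby larger admissible states.

\medskip
\noindent\textbf{Related work:} The proof in~\cite{SA} is elementary, but it verifies invariance three times: for lower closures, for maximal disturbances and for minimal controls. The last two verifications need the maximal invariant to be already known to be lower closed. The proof also calls on a set-valued description of monotonicity (Proposition~2 there), a one-step criterion for invariance (Proposition~3), and a lemma on nested input sets for the opposite inclusions (Lemma~3). The proof below verifies invariance once, from the definition, and invokes none of these results.

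In symbolic control, extremal states and inputs are used to compute maximal invariants of monotone transition systems~\cite{SIG,ISG}. The recent account~\cite{SKZA} obtains lower closedness from a predecessor iteration that terminates because the state space is finite, and quotes the input reductions from~\cite{SA}. We need neither iteration nor finiteness.

The comparison step itself is not new. Besides~\cite{SA}, the closest precedent is~\cite[Lemma~1]{SB}, where states and disturbances are compared along one trajectory, with unordered controls and a greatest disturbance. The pattern of quantifiers is that of alternating simulation~\cite{AHKV}, applied to ordered safety games in~\cite{GGS}. Our condition on the control sets also occurs in the simulation relation of~\cite[Definition~3]{SMMGA}. Finding maximal elements by compactness goes back to Wallace and Ward~\cite{Wallace,Ward}. What we add is the reduction of the entire theorem to one symmetric use of the comparison, and the exact condition on the input sets.

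\medskip
Sections~\ref{sec:pre}--\ref{sec:inv} recall the setting. Section~\ref{sec:set} contains the comparison lemma and the main theorem, Section~\ref{sec:traj} treats feasibility, and Section~\ref{sec:ex} gives the examples. The proofs are collected in the appendix.

\paragraph{Notation} We write $\N=\{0,1,2,\dots\}$. The closed Euclidean ball of radius $r$ about $x$ is $\cB_r(x)$, and $\cB_r(A)=\bigcup_{x\in A}\cB_r(x)$. Every partial order is written $\le$.

\section{Preliminaries}\label{sec:pre}

\subsection{Partial orders}

For a subset $A$ of a partially ordered set $\cL$, let
\[
\dn A=\{z\in\cL\mid z\le a\text{ for some }a\in A\},\qquad
\up A=\{z\in\cL\mid z\ge a\text{ for some }a\in A\}.
\]
We omit the braces for singletons and put $[a,b]=\up a\cap\dn b$. The set $A$ is \emph{lower closed} if $\dn A=A$. Its sets of maximal and minimal elements are $A_{\max}$ and $A_{\min}$.

\begin{definition}
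Suppose that $\cL$ carries a topology. As in~\cite{SA}, a set $A\subseteq\cL$ is \emph{bounded above} if $A\subseteq\dn B$ for some compact $B\subseteq\cL$, and \emph{bounded below} if $A\subseteq\up B$ for some compact $B\subseteq\cL$. We call the order \emph{regular} if all the sets $\up a$ and $\dn a$ are closed and all the intervals $[a,b]$ are compact.
\end{definition}

Any order on a finite discrete set is regular. So is the order on $\R^p$, or on a closed subset of it, defined by a closed convex cone $P$ with $P\cap(-P)=\{0\}$. Indeed, its intervals are closed, and normalizing an unbounded sequence in one of them would give, in the limit, a unit vector in $P\cap(-P)$.

The next lemma supplies the step that is assumed in~\cite{SA}.

\begin{lemma}\label{lem:max}
Let the order of $\cL$ be regular and let $A\subseteq\cL$ be closed. If $A$ is bounded above, then $A\subseteq\dn A_{\max}$. If $A$ is bounded below, then $A\subseteq\up A_{\min}$.
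\end{lemma}

\subsection{Discrete-time control systems}

Throughout, $\Sigma$ is the system
\[
x(k+1)=f(x(k),u(k),d(k)),\qquad f:\cX\times\cU\times\cD\to\cX,
\]
with state $x$, control $u$ and disturbance $d$. Starting from $x$, the input sequences $\bu$ and $\bd$ lead at time $k$ to the state $\Phi(k,x,\bu,\bd)$. A \emph{constraint set} is a triple $(X,U,D)$ with $X\subseteq\cX$, $U\subseteq\cU$ and $D\subseteq\cD$.

\section{Monotone control systems}

We use the four classes of systems defined in~\cite{SA}.

\begin{definition}
The system $\Sigma$ is \emph{control-disturbance-state monotone} (CDSM) if $\cX$, $\cU$ and $\cD$ are partially ordered and
\[
x'\le x,\quad u'\le u,\quad d'\le d\quad\Longrightarrow\quad f(x',u',d')\le f(x,u,d).
\]
It is \emph{control-state monotone} (CSM) if this holds with $d'=d$ in place of $d'\le d$, \emph{disturbance-state monotone} (DSM) if it holds with $u'=u$ in place of $u'\le u$, and \emph{state monotone} (SM) if it holds with both replacements.
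\end{definition}

\begin{remark}\label{rem:eq}
Equality is a partial order. Thus an SM, CSM or DSM system is CDSM once each input in which monotonicity is not assumed is ordered by equality.
\end{remark}

\section{Controlled invariants}\label{sec:inv}

\begin{definition}\label{def:inv}
A set $K\subseteq X$ is a \emph{robust controlled invariant}, or simply an \emph{invariant}, for $(X,U,D)$ if there is a feedback $\kappa:K\to U$ under which every trajectory that starts in $K$, with disturbances in $D$, stays in $K$ at all times.
\end{definition}

No order enters this definition, so the change of orders in Remark~\ref{rem:eq} does not affect it. For fixed $X$, let $K^*(U,D)$ be the union of all invariants for $(X,U,D)$. This is the \emph{maximal} invariant. In our setting, the fact that it is itself an invariant comes out of the proof of Theorem~\ref{thm:main}.

\section{Set-based characterization of controlled invariants}\label{sec:set}

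All that we use about the dynamics is contained in the following comparison.

\begin{lemma}\label{lem:comp}
Let $\Sigma$ be CDSM, let $X$ be lower closed, and let $S\subseteq X$ satisfy
\begin{equation}\label{eq:step}
\forall x\in S\quad\exists u\in U\quad\forall d\in D:\qquad f(x,u,d)\in\dn S.
\end{equation}
Then $\dn S$ is an invariant for every $(X,U',D')$ such that $U\subseteq\up U'$ and $D'\subseteq\dn D$.
\end{lemma}

The main theorem refers to two hypotheses on the input sets. By Lemma~\ref{lem:max}, the first alternative in each is a special case of the second.
\begin{itemize}
\item[(H$_D$)] $D$ is closed and bounded above for a regular order or, more generally, $D\subseteq\dn D_{\max}$.
\item[(H$_U$)] $U$ is closed and bounded below for a regular order or, more generally, $U\subseteq\up U_{\min}$.
\end{itemize}

\begin{theorem}[{cf.~\cite[Theorem~5]{SA}}]\label{thm:main}
Let $(X,U,D)$ be a constraint set with $X$ lower closed.
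\begin{itemize}
\item[(i)] If $\Sigma$ is SM and $K$ is an invariant for $(X,U,D)$, then so is $\dn K$.
\item[(ii)] If $\Sigma$ is SM, then $K^*(U,D)$ is a lower-closed invariant for $(X,U,D)$.
\item[(iii)] If $\Sigma$ is DSM and {\rm(H$_D$)} holds, then $K^*(U,D)=K^*(U,D_{\max})$.
\item[(iv)] If $\Sigma$ is CSM and {\rm(H$_U$)} holds, then $K^*(U,D)=K^*(U_{\min},D)$.
\item[(v)] If $\Sigma$ is CDSM and {\rm(H$_D$)} and {\rm(H$_U$)} hold, then $K^*(U,D)=K^*(U_{\min},D_{\max})$.
\end{itemize}
\end{theorem}

The state order is arbitrary, and $f$ need not be continuous. The common reason for (iii)--(v) is that, for a CDSM system and a lower-closed $X$, the set $K^*(U,D)$ depends on the input sets only through $\up U$ and $\dn D$.

The following result shows that the two hypotheses exclude no nonempty input sets for which the corresponding statement of~\cite{SA} is true.

\begin{proposition}\label{prop:sharp}
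Let $U$ and $D$ be nonempty subsets of partially ordered sets $\cU$ and $\cD$. If {\rm(H$_D$)} fails, then the equality in {\rm(iii)} fails for some CDSM system with $\cX=\R$ and $X=(-\infty,0]$. The same is true of {\rm(iv)} if {\rm(H$_U$)} fails, and of {\rm(v)} if either hypothesis fails.
\end{proposition}

\section{Trajectory-based characterization of controlled invariants}\label{sec:traj}

For a control sequence $\bu:\N\to U$, write $R_k(x)=\{\Phi(k,x,\bu,\bd)\mid\bd:\N\to D\}$.

\begin{definition}[\cite{SA}]
A point $x\in X$ is \emph{open-loop feasible} if, for some $\bu$ and some $N\ge1$,
\begin{equation}\label{eq:feas}
R_k(x)\subseteq X\quad(1\le k<N),\qquad R_N(x)\subseteq\dn\bigcup_{0\le k<N}R_k(x).
\end{equation}
\end{definition}

For such a point, $S=\bigcup_{0\le k<N}R_k(x)$ satisfies~\eqref{eq:step}, with the control $\bu(k)$ on $R_k(x)$. If $\Sigma$ is SM and $X$ is lower closed, Lemma~\ref{lem:comp} and Remark~\ref{rem:eq} show that $\dn S$ is an invariant, which recovers~\cite[Proposition~7(ii)]{SA}. The next theorem produces new feasible points from a given one.

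\begin{theorem}[{cf.~\cite[Theorem~11]{SA}}]\label{thm:feas}
Let $\Sigma$ be SM with $\cX\subseteq\R^n$, let $D$ be compact, and let $(x,d)\mapsto f(x,u,d)$ be continuous for each $u$. Suppose that $x_0\in X$, $\bu$, $N\ge1$ and $\varepsilon,\gamma>0$ satisfy
\begin{equation}\label{eq:margin}
\cB_\gamma(R_k(x_0))\subseteq X\quad(1\le k<N),\qquad
\cB_\varepsilon(R_N(x_0))\subseteq\dn\bigcup_{0\le k<N}R_k(x_0).
\end{equation}
Then there is $\beta>0$ such that every $x\in\up x_0\cap\cB_\beta(x_0)$ satisfies~\eqref{eq:feas} with the same $\bu$ and $N$. Hence every such $x$ in $X$ is open-loop feasible. If $f$ is $L$-Lipschitz in the state, one can take
\[
\beta=\frac{\min\{\varepsilon,\gamma\}}{\max\{1,L\}^N}.
\]
\end{theorem}

\begin{remark}\label{rem:feas}
Continuity is understood jointly in $(x,d)$, which is how the proof in~\cite{SA} uses it to make reachable sets compact. That proof also uses the first inclusion of~\eqref{eq:margin} at $k=0$. If this is assumed, then $x\in X$ is automatic for $\beta\le\gamma$. In~\cite{SA}, two sequences of radii are constructed backwards in time from a lemma on semicontinuous set-valued maps. We apply compactness once, to the set $D^N$ of disturbance sequences, and do not need $U$ to be compact.
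\end{remark}

\section{Examples}\label{sec:ex}

In both examples, $\cX=\R$ has its usual order and $X=(-\infty,0]$.

\subsection{An order that is not regular}

On $\R^3$, let $d\le d'$ mean that $(d_1,d_2)\le(d_1',d_2')$ lexicographically and $d_3\le d_3'$. The set
\[
D=\{(1,t,0)\mid t\in\R\}\cup\{(0,0,1)\}
\]
is closed and lies below $(2,0,1)$, and $D_{\max}=\{(0,0,1)\}$. The linear system $f(x,u,d)=x+d_1$ is DSM. The maximal disturbance leaves the state fixed, while every other disturbance in $D$ increases it by one. For any nonempty $U$, it follows that $K^*(U,D_{\max})=X$ and $K^*(U,D)=\emptyset$. Thus closedness and boundedness alone do not give Theorem~\ref{thm:main}(iii).

\subsection{A feasible point on the boundary}

Let $f(x,u,d)=x-1$ and $x_0=0$. Then~\eqref{eq:margin} holds with $N=1$ and $\varepsilon=\gamma=1$, but no point $x>x_0$ belongs to $X$. So membership in $X$ cannot be added to the conclusion of Theorem~\ref{thm:feas} without an assumption such as the one in Remark~\ref{rem:feas}.

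\section{Conclusion}

For a CDSM system with a lower-closed state constraint, one comparison shows that the maximal invariant is lower closed and depends on the input sets only through $\up U$ and $\dn D$. Ordering inputs by equality extends this to the other three classes. The reductions to extremal inputs in~\cite{SA} follow whenever the extremal elements generate the same closures as the original sets.

\appendix
\section{Proofs}

\proofof{Lemma~\ref{lem:max}}

By reversing the order, it suffices to prove the first assertion. Let $a\in A$, and let $A\subseteq\dn B$ with $B$ compact. For the componentwise order of $\R^p$ the proof takes one line: the sum of the coordinates attains its maximum on the compact set $A\cap\up a$, and a maximizer belongs to $A_{\max}$.

For a general regular order, use Zorn's lemma to choose a maximal chain $C$ in $A\cap\up a$. It contains $a$. The sets $B\cap\up c$, $c\in C$, are nonempty, nested and closed in $B$, so they share a point $b$. The sets $A\cap[c,b]$, $c\in C$, are then nonempty, nested and closed in the compact set $[a,b]$, so they share a point $m$. If $z\in A$ and $z\ge m$, then $z$ is an upper bound of $C$. By maximality $z\in C$, whence $z\le m$. Thus $a\le m\in A_{\max}$. \qed

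\proofof{Lemma~\ref{lem:comp}}

Since $X$ is lower closed, $\dn S\subseteq X$. For $x'\in\dn S$, choose $x\in S$ with $x'\le x$, then $u\in U$ as in~\eqref{eq:step}, and then $\kappa(x')\in U'$ with $\kappa(x')\le u$. Each $d'\in D'$ lies below some $d\in D$, so
\[
f(x',\kappa(x'),d')\le f(x,u,d)\in\dn S.
\]
Hence no step of the closed loop leaves $\dn S$. \qed

\proofof{Theorem~\ref{thm:main}}

By Remark~\ref{rem:eq}, we may assume in each item that $\Sigma$ is CDSM. An invariant for $(X,U,D)$ satisfies~\eqref{eq:step} with $u=\kappa(x)$, so Lemma~\ref{lem:comp} with $(U',D')=(U,D)$ gives (i).

Condition~\eqref{eq:step} passes to unions. The lemma therefore shows that $\dn K^*(U,D)$ is an invariant for $(X,U',D')$, and hence that
\begin{equation}\label{eq:key}
\dn K^*(U,D)\subseteq K^*(U',D'),
\end{equation}
whenever $U\subseteq\up U'$ and $D'\subseteq\dn D$. Taking $(U',D')=(U,D)$ gives (ii).

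If $\up U=\up U'$ and $\dn D=\dn D'$, then~\eqref{eq:key} also holds with the two pairs exchanged, so $K^*(U,D)=K^*(U',D')$. Since (H$_D$) gives $\dn D=\dn D_{\max}$ and (H$_U$) gives $\up U=\up U_{\min}$, this proves (iii)--(v). \qed

\proofof{Proposition~\ref{prop:sharp}}

Let $g$ be the indicator function of $\cD\setminus\dn D_{\max}$, and $h$ that of $\up U_{\min}$. Both are nondecreasing, so $f_1(x,u,d)=x+g(d)$ and $f_2(x,u,d)=x+h(u)$ are CDSM.

If (H$_D$) fails, use $f_1$. Some constant disturbance in $D$ drives every state to $+\infty$, whereas disturbances in $D_{\max}$ do not move the state. Thus $K^*(U,D)=\emptyset$, while $K^*(V,D_{\max})=X$ for every nonempty $V\subseteq\cU$.

If (H$_U$) fails, use $f_2$. Some control in $U$ holds the state fixed, whereas every control in $U_{\min}$ increases it by one. Thus $K^*(U,D)=X$, while $K^*(U_{\min},E)=\emptyset$ for every nonempty $E\subseteq\cD$.

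This settles (iii) and (iv). For (v), suppose first that $U_{\min}=\emptyset$. Then (H$_U$) fails and $K^*(U_{\min},D_{\max})=\emptyset$ for lack of a control, so $f_2$ is a counterexample. If $U_{\min}\ne\emptyset$ and (H$_D$) fails, use $f_1$ with $V=U_{\min}$. In the remaining case (H$_D$) holds and (H$_U$) fails, and we use $f_2$ with $E=D_{\max}\ne\emptyset$. \qed

\proofof{Theorem~\ref{thm:feas}}

Put $r=\min\{\varepsilon,\gamma\}$. The function
\[
e(x,\bd)=\max_{0\le k\le N}\|\Phi(k,x,\bu,\bd)-\Phi(k,x_0,\bu,\bd)\|
\]
is continuous on $\cX\times D^N$ and vanishes on $\{x_0\}\times D^N$. The tube lemma~\cite[Lemma~26.8]{Munkres} states that, for compact $Y$, an open subset of $\cX\times Y$ containing $\{x_0\}\times Y$ contains $W\times Y$ for some neighborhood $W$ of $x_0$. Applied to $\{e<r\}$, it gives $\beta>0$ such that $e(x,\bd)\le r$ for all $x\in\cX\cap\cB_\beta(x_0)$ and $\bd\in D^N$. In the Lipschitz case $e(x,\bd)\le\max\{1,L\}^N\|x-x_0\|$, so the stated $\beta$ has this property.

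Now let $x\in\up x_0\cap\cB_\beta(x_0)$. Then $R_k(x)\subseteq\cB_r(R_k(x_0))$ for $0\le k\le N$. By~\eqref{eq:margin}, $R_k(x)\subseteq X$ for $1\le k<N$, and
\[
R_N(x)\subseteq\dn\bigcup_{0\le k<N}R_k(x_0)\subseteq\dn\bigcup_{0\le k<N}R_k(x).
\]
The last inclusion holds because state monotonicity gives $\Phi(k,x_0,\bu,\bd)\le\Phi(k,x,\bu,\bd)$ for all $k$ and $\bd$. \qed

\begin{thebibliography}{99}

\bibitem{AHKV}
R.~Alur, T.~A. Henzinger, O.~Kupferman, and M.~Y. Vardi.
Alternating refinement relations.
In \emph{CONCUR'98}, LNCS 1466, pages 163--178, 1998.

\bibitem{AS}
D.~Angeli and E.~D. Sontag.
Monotone control systems.
\emph{IEEE Transactions on Automatic Control}, 48(10):1684--1698, 2003.

\bibitem{BM}
F.~Blanchini and S.~Miani.
\emph{Set-Theoretic Methods in Control}.
Birkh\"auser, 2008.

\bibitem{GGS}
G.~Geeraerts, J.~Goossens, and A.~Stainer.
Synthesising succinct strategies in safety games.
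arXiv:1404.6228, 2014.

\bibitem{ISG}
E.~Ivanova, A.~Saoud, and A.~Girard.
Lazy controller synthesis for monotone transition systems and directed safety specifications.
\emph{Automatica}, 135:109993, 2022.

\bibitem{Munkres}
J.~R. Munkres.
\emph{Topology}, second edition.
Prentice Hall, 2000.

\bibitem{SB}
S.~Sadraddini and C.~Belta.
Safety control of monotone systems with bounded uncertainties.
In \emph{IEEE Conference on Decision and Control}, 2016. arXiv:1603.07419.

\bibitem{SA}
A.~Saoud and M.~Arcak.
Characterization, verification and computation of robust controlled invariants for monotone dynamical systems.
\emph{Mathematics of Control, Signals, and Systems}, 36:71--100, 2024. arXiv:2306.13822.

\bibitem{SIG}
A.~Saoud, E.~Ivanova, and A.~Girard.
Efficient synthesis for monotone transition systems and directed safety specifications.
In \emph{IEEE Conference on Decision and Control}, pages 6255--6260, 2019.

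\bibitem{SMMGA}
A.~Saoud, A.~Makdesi, M.~Maghenem, A.~Girard, and M.~Arcak.
Complete abstractions of monotone control systems: From model-based to data-driven systems.
arXiv:2608.06689, 2026.

\bibitem{SKZA}
Y.~Sonmez, M.~Khaled, M.~Zamani, and M.~Arcak.
Real-time synthesis of robust controlled invariant sets for monotone systems.
arXiv:2609.14115, 2026.

\bibitem{Wallace}
A.~D. Wallace.
A fixed-point theorem.
\emph{Bulletin of the American Mathematical Society}, 51:413--416, 1945.

\bibitem{Ward}
L.~E. Ward, Jr.
Partially ordered topological spaces.
\emph{Proceedings of the American Mathematical Society}, 5:144--161, 1954.

\end{thebibliography}

\end{document}
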